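# ROW-AND-COLUMN GENERATION FOR ROBUST LOT-SIZING: A TIGHT LOWER BOUND FOR EVERY FIXED BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust lot-sizing with budgeted demand uncertainty is commonly solved by alternating between a master problem, written for a few scenarios, and an adversarial problem that supplies a worst-case scenario. Santos, Agra, Poss and Nace solve the adversarial problem by a dynamic program that is polynomial for small deviations. We show that this guarantee does not extend to the surrounding algorithm. For $n$ periods and an integer budget $1\le\Gamma\le n/5$, we construct an uncapacitated instance, with deviations equal to 1 or 2, on which the algorithm generates at least $(n/(8\Gamma))^\Gamma$ scenarios, however ties are broken. This matches the number of extreme scenarios up to a factor $2^{O(\Gamma)}$. The worst-case number of iterations is therefore $\Theta(n^\Gamma)$ for each fixed budget, and it is exponential for $\Gamma=n/9$. The bound concerns the exact algorithm, started from the nominal scenario and adding one worst-case scenario per iteration. It uses upward and downward deviations and time-dependent costs of $O(n^2\log n)$ bits. A master problem that recombines the generated scenarios needs only $O(n\Gamma^2)$ iterations on the same instances.

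**Key words.** Robust optimization, Budgeted uncertainty, Row-and-column generation, Lot-sizing, Lower bounds.

## 1. Introduction

Many robust optimization problems are solved by generating scenarios only when they are needed. The running time of such a method depends on the effort spent in each iteration and on the number of iterations. For lot-sizing, efficient dynamic programs control the first quantity. This paper is about the second.

Consider a horizon of $n$ periods with unit production costs $c_t$, holding costs $p_t$ and backlog costs $s_t$. The demand belongs to the budgeted uncertainty polytope of Bertsimas and Sim [1],

$$\Xi^\Gamma=\{\xi:\ \xi_t=\bar\xi_t+\widehat\xi_t\eta_t,\ \|\eta\|_\infty\le1,\ \|\eta\|_1\le\Gamma\}.$$

Throughout, $\Gamma\le n$ and the deviations $\widehat\xi_t$ are positive integers. Write $\xi^\Sigma_t=\sum_{i\le t}\xi_i$, and similarly for other vectors. The inventory cost of a production plan $x$ is

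$$f(\xi,x)=\sum_{t=1}^n\max\{s_t(\xi_t^\Sigma-x_t^\Sigma),\,-p_t(\xi_t^\Sigma-x_t^\Sigma)\}.$$

The Robust Lot-Sizing Problem is

$$(\mathbf{RLSP})\qquad \min\{c^Tx+\theta:\ x\ge0,\ \ \theta\ge f(\xi,x)\ \ \forall\xi\in\Xi^\Gamma\}.$$

Production capacities may be added, but our construction does not need them.

Santos, Agra, Poss and Nace [11] solve (**RLSP**) by row-and-column generation. They find a worst-case scenario with a dynamic programming algorithm (DPA) in $O(n\Gamma\bar\phi)$ operations, where $\bar\phi$ is the sum of the $\Gamma$ largest deviations. Through the equivalence of separation and optimization, they conclude that (**RLSP**) is solvable in pseudo-polynomial time. That argument does not bound the number of iterations of the row-and-column generation algorithm used in their experiments. We ask whether a similar bound holds for that algorithm.

### 1.1. Contributions and literature review

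We answer this question negatively. Even when $\widehat\xi_t\in\{1,2\}$, so that the DPA takes $O(n\Gamma^2)$ operations, row-and-column generation can generate a $2^{-O(\Gamma)}$ fraction of all vertices of $\Xi^\Gamma$. For fixed $\Gamma$, this is a constant fraction. All demands and costs in our instances are nonnegative, and all variables are continuous.

Scenario generation was applied to robust inventory problems by Bienstock and Özbay [2], and it is a special case of the method of Zeng and Zhao [12]. Its standard finiteness proof counts the vertices of the uncertainty set. Observed iteration counts are far smaller. Gorissen and den Hertog [5, Section 3.3] report that about four iterations suffice on average in the experiments of [2], even with 150 periods. They note that the method might enumerate all constraints, but that they have met no such problem. Our instances attain this behavior up to the factor $2^{O(\Gamma)}$.

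Lower bounds are known for related methods. Kelley's cutting-plane method can take exponentially many steps on a specially chosen non-polyhedral function [9, Section 3.3.2]. Klein and Young [7] bound from below the number of iterations of Dantzig–Wolfe-type approximation algorithms for packing and covering. Exponential examples exist for the double oracle algorithm in games [13] and for Wolfe's minimum-norm-point method [3, 4]. These results do not apply to (**RLSP**), where the uncertainty set is prescribed and each iteration permanently adds the entire cost function of a scenario. We know of no published superpolynomial iteration bound for (**RLSP**), or of one that matches vertex enumeration for each budget.

Our construction borrows from Klee and Minty [6] the idea of simulating a counter with costs of very different magnitudes. Here the counter is reset by downward demand deviations, and it runs through all subsets of size at most $\Gamma$ of a set of $\Theta(n)$ periods. As with the Klee–Minty cube, the costs are exponentially large and the result concerns exact solution. We make no claim about termination at a fixed relative gap or about variants that add several scenarios per iteration. We also do not address the conjecture of [11] on the complexity of the adversarial problem.

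### 1.2. Structure of the paper

Section 2 recalls the algorithm and states the lower bound. Section 3 defines the instances and simplifies their cost function. Section 4 describes the counter, and Section 5 proves that the algorithm follows it. Section 6 shows that recombining scenarios restores a pseudo-polynomial iteration bound.

## 2. The framework

### 2.1. Decomposition

For a finite set $\Xi^0\subset\Xi^\Gamma$, the master problem and the adversarial problem are

$$(\mathbf{MP})\quad \min\{c^Tx+\theta:\ x\ge0,\ \theta\ge f(\xi,x)\ \ \forall\xi\in\Xi^0\},\qquad\qquad(\mathbf{AP})\quad\max_{\xi\in\Xi^\Gamma}f(\xi,x).$$

Problem (**MP**) is a linear program once a variable is introduced for each scenario and period.

By *row-and-column generation* we mean the following algorithm. Start with $\Xi^0=\{\bar\xi\}$. Compute an optimal solution $(x,\theta)$ of (**MP**), and then an optimal solution $\xi$ of (**AP**) for this $x$. If $f(\xi,x)\le\theta$, stop. Otherwise, add $\xi$ to $\Xi^0$ and repeat.

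### 2.2. Number of iterations

**THEOREM 2.1.** *Let $1\le\Gamma\le k$ and $n\ge4k+\Gamma$ be integers. There is an instance of* (**RLSP**) *with $n$ periods, budget $\Gamma$, deviations $\widehat\xi_t\in\{1,2\}$, integer nominal demands $\widehat\xi_t\le\bar\xi_t\le5\Gamma$, and nonnegative integer costs of $O(k^2\log(k+1))$ bits, on which row-and-column generation adds at least*

$$2\sum_{i=0}^{\Gamma}\binom ki$$

*scenarios. This holds whichever optimal solutions of* (**MP**) *and* (**AP**) *are selected.*

Let $T(n,\Gamma)$ be the largest number of scenarios added on an instance with $n$ periods and budget $\Gamma$, when (**AP**) always returns a vertex of $\Xi^\Gamma$.

**COROLLARY 2.2.** *For $n\ge5\Gamma$,*

$$\left(\frac n{8\Gamma}\right)^\Gamma\le T(n,\Gamma)\le2^\Gamma\binom n\Gamma\le\left(\frac{2en}\Gamma\right)^\Gamma.$$

*In particular, $T(n,\Gamma)=\Theta(n^\Gamma)$ for fixed $\Gamma$. Moreover, $T(9\Gamma,\Gamma)\ge4^\Gamma$.*

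*Proof.* The vertices of $\Xi^\Gamma$ correspond to the vectors $\eta\in\{-1,0,1\}^n$ with exactly $\Gamma$ nonzero entries, and no vertex is added twice. This gives the upper bound. For the lower bound, take $k=\lfloor(n-\Gamma)/4\rfloor$. Then $k\ge\Gamma$, $n\le8k$ and $\binom k\Gamma\ge(k/\Gamma)^\Gamma$. For the last statement, take $k=2\Gamma$. □

## 3. A family of instances

### 3.1. The data

Let $m=4k+\Gamma$. The first $4k$ periods form $k$ *blocks*, where block $i$ consists of periods $4i-3,\dots,4i$. We also distinguish $k+\Gamma$ periods called *slots*. For $i\le k$, slot $i$ is period $4i-3$. For $j\le\Gamma$, slot $k+j$ is period $4k+j$. Periods after $m$ serve only as padding.

We use the constants

$$B_i=(100k)^{k+1-i},\qquad a_i=B_i/2+3i\qquad(i=1,\dots,k),$$

$$\lambda=4B_1,\qquad\rho=\frac1{8\lambda},\qquad\varepsilon=\rho^{k+2},\qquad S=\frac{6\Gamma\lambda^2}{\varepsilon},$$

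$$\varepsilon_i=\frac{2k+1-i}{2k^2}\,\varepsilon\qquad(i=1,\dots,k+\Gamma).$$

The $\varepsilon_i$ are positive and strictly decreasing, and any $\Gamma$ of them sum to at most $\varepsilon$. Furthermore,

$$B_i\ge100k,\qquad\sum_{l>i}3kB_l\le\frac{B_i}{32},\qquad\sum_{i=1}^k(B_i+2i)\le\lambda.\tag{3.1}$$

*Demands.* Let $L=5\Gamma$. Set $\bar\xi_{4i-1}=1$ for $i\le k$, and $\bar\xi_t=L$ in all other periods. Set $\widehat\xi_t=2$ for $4k<t\le m$, and $\widehat\xi_t=1$ otherwise.

*Inventory costs.* Define auxiliary numbers

$$r_{4i-3}=-(\lambda+\varepsilon_i),\qquad r_{4i-2}=r_{4i-1}=r_{4i}=\lambda-a_i,\qquad r_{4k+j}=-\frac{\lambda+\varepsilon_{k+j}}2,$$

for $i\le k$ and $j\le\Gamma$, and let $r_t=0$ for $t>m$. The holding and backlog costs are as follows.

| Period $t$ | $p_t$ | $s_t$ |
|---|---|---|
| $4i-3$ | $r_{t+1}-r_t$ | $0$ |
| $4i-2$ | $0$ | $B_i$ |
| $4i-1$ | $0$ | $2i$ |
| $4i$ | $0$ | $r_t-r_{t+1}$ |
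| $4k<t<m$ | $r_{t+1}-r_t$ | $0$ |
| $m$ | $-r_m$ | $S+r_m$ |
| $t>m$ | $0$ | $0$ |

*Production costs.* Set

$$c_{4i-3}=r_{4i-3}+2\lambda+\sum_{l=i}^k\rho^l\qquad(i=1,\dots,k+1),$$

and $c_t=1+\sum_ls_l$ in every other period.

All costs are nonnegative. Multiplying them by $4k^2/\varepsilon$ makes them integers of $O(k^2\log(k+1))$ bits and does not affect the algorithm. We work with the unscaled costs.

### 3.2. Reformulation

Removing one unit of production increases $f$ by at most $\sum_ls_l$. Hence, every optimal solution of (**MP**) produces only in periods $1,5,\dots,4k+1$. We describe such a plan by a vector $z\in\mathbb R^{k+1}$ of safety stocks:

$$z_i=x^\Sigma_{4i-1}-\bar\xi^\Sigma_{4i-1}\quad(i\le k),\qquad z_{k+1}=x^\Sigma_m-\bar\xi^\Sigma_m.$$

We identify a scenario with its vector $\eta$, and denote its cumulative deviation by $\phi_t=\sum_{l\le t}\widehat\xi_l\eta_l$. With $[y]^+=\max\{0,y\}$, define

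$$w(z)=\sum_{i=1}^k\rho^iz_i+2\lambda z_{k+1},$$

$$v(\eta,z)=\sum_tr_t\widehat\xi_t\eta_t-\Gamma\lambda+\sum_{i=1}^k\Big(B_i[\phi_{4i-2}-z_i-1]^++2i[\phi_{4i-1}-z_i]^+\Big)+S[\phi_m-z_{k+1}]^+.\tag{3.2}$$

We call $r_t\widehat\xi_t\eta_t$ the *reward* of the deviation in period $t$.

**LEMMA 3.1.** *There is a constant $\kappa$ such that every such plan and every scenario satisfy*

$$c^Tx+f(\xi,x)\ge\kappa+w(z)+v(\eta,z).$$

*Every $z$ with $\|z\|_\infty\le2\Gamma+1$ describes a nonnegative plan, for which equality holds.*

*Proof.* Let $y_t=\xi^\Sigma_t-x^\Sigma_t$. In the four periods of block $i$, the values of $y_t-\phi_t$ are

$$-z_i-1-L,\qquad-z_i-1,\qquad-z_i,\qquad-z_i+L.$$

In period $4k+j$, the value is $-z_{k+1}-(\Gamma-j)L$.

In periods $4i-2$, $4i-1$ and $m$, the inventory cost equals $(r_t-r_{t+1})y_t$ plus the corresponding positive-part term of (3.2). In every other period it is $\max\{0,(r_t-r_{t+1})y_t\}\ge(r_t-r_{t+1})y_t$. If $\|z\|_\infty\le2\Gamma+1$, these inequalities are tight, because $|\phi_t|\le2\Gamma$ and $L\ge4\Gamma+1$.

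Summation by parts gives $\sum_t(r_t-r_{t+1})y_t=\sum_tr_t(\xi_t-x_t)$. By the choice of $c$, the expression $\sum_t(c_t-r_t)x_t$ equals $w(z)$ plus a constant. This proves the inequality and the equality case.

Finally, the production quantities are $2L+1+z_1$, then $3L+1+z_i-z_{i-1}$ for $2\le i\le k$, and $(\Gamma+1)L+z_{k+1}-z_k$. All are positive in the stated range. □

The *high* scenario has upward deviations in periods $4k+1,\dots,m$. It has $\phi_m=2\Gamma$, whereas all other vertices have $\phi_m\le2\Gamma-1$.

A vertex is *regular* if all its downward deviations lie in slots and all its upward deviations lie in periods $4i-2$ with $i\le k$.

**LEMMA 3.2.** *If $z_{k+1}\ge2\Gamma-1$, every vertex maximizing $v(\cdot,z)$ is regular or high.*

*Proof.* Consider a vertex that is neither. Its last term in (3.2) is zero. Remove a deviation that violates regularity. At least one of the last $\Gamma$ slots is now unused, and we put a downward deviation there, with reward greater than $\lambda$.

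If the removed deviation was upward in period $4i-1$ or $4i$ of a block, the total reward increases by more than $a_i$. By (3.1), the positive-part terms decrease by at most $2i+\sum_{l>i}(B_l+2l)<a_i$.

In all other cases, the removed reward is nonpositive, and the positive-part terms decrease by at most $\lambda$. Thus $v$ strictly increases in both cases. □

For a regular scenario, let $\alpha_i=\eta_{4i-2}\in\{0,1\}$, and call $h_i=\phi_{4i-2}=\phi_{4i-1}$ its *height* in block $i$. Put

$$F_i(y)=2i[y]^++B_i[y-1]^+,\qquad g_i=F_i(h_i-z_i)-a_i\alpha_i,\qquad g(\eta,z)=\sum_{i=1}^kg_i.$$

A regular scenario has exactly $\Gamma$ deviations, so

$$v(\eta,z)=g(\eta,z)+\sum_{\text{slots }i\text{ used by }\eta}\varepsilon_i+S[\phi_m-z_{k+1}]^+.\tag{3.3}$$

## 4. The counter

In this section we study $g$, which depends only on $z_1,\dots,z_k$. The relevant values of $F_i$ are

$$F_i(0)=0,\qquad F_i(1/2)=i,\qquad F_i(1)=2i,\qquad F_i(3/2)=a_i.$$

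Informally, suppose a scenario enters block $i$ at height $h$. To cover an upward deviation in that block, the master sets $z_i=h-1/2$. A scenario with no deviation in the block then has the small violation $i$. Covering it requires $z_i=h$, which leaves the earlier scenario with a very large slack. That scenario stops constraining the later blocks, whose safety stocks fall and have to be rebuilt. We now make this precise.

### 4.1. States

Let $\mathcal T$ be the following tree of binary words. Its root is the empty word. We write $|P|$ for the number of ones in a word $P$. The word $P$ is a leaf if it has length $k$ or if $|P|=\Gamma$. Otherwise it has two children, first $P1$ and then $P0$. We list the nodes in depth-first preorder, so the last node is $0^k$.

The leaves correspond to the subsets of $\{1,\dots,k\}$ of size at most $\Gamma$. Hence, $\mathcal T$ has $2\sum_{i\le\Gamma}\binom ki-1$ nodes.

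Let $P$ have length $j$. A regular scenario *follows* $P$ if, in each block $i\le j$, it has $\alpha_i=P_i$ and no downward deviation. We denote by $\eta(P)$ the regular scenario that follows $P$ and spends its remaining budget on downward deviations in slots $j+1,\dots,j+\Gamma-|P|$. Its later heights are

$$h_l(\eta(P))=\max\{|P|-(l-j),\ 2|P|-\Gamma\}\qquad(j<l\le k).\tag{4.1}$$

A *state* is a set $\mathcal S$ of nodes of one of the following three types. Each state has a *current node* $P$ and a *successor* $P'$.

- **(A)** $P$ is an internal node, and $\mathcal S$ consists of all nodes up to and including $P$. The successor is the first leaf $R=P1^q$ below $P$.
- **(B)** $P$ is an internal node, and $\mathcal S$ consists of all nodes up to and including $P$, together with the first leaf $R=P1^q$ below $P$, where $q\ge2$. The successor is $P1$.
- **(C)** $P\ne0^k$ is a leaf, and $\mathcal S$ consists of all nodes up to and including $P$. Writing $P=Q10^b$ with $b\ge0$, the successor is $Q0$.

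Adding the successor to a state of type (A) or (B) gives a state of type (B) or (C). Adding it to a state of type (C) gives a state of type (A) or (C), or all of $\mathcal T$. Starting from the root alone, repeated addition of successors therefore produces every node.

With each state we associate a vector $z^*\in[-\Gamma,\Gamma]^k$. From now on, $j$ denotes the length of the current node $P$. For $i\le j$, set

$$z^*_i=P_1+\dots+P_{i-1}-P_i/2.\tag{4.2}$$

In types (A) and (C), set $z^*_i=h_i(\eta(P))$ for $i>j$. In type (B), let $\Delta=a_{j+2}+\dots+a_{j+q}$ and set

$$z^*_{j+1}=|P|-\frac12-\frac{\Delta}{B_{j+1}+2(j+1)},\qquad z^*_i=h_i(\eta(R))\quad(i\ge j+2).$$

By (3.1), $50k\le\Delta\le B_{j+1}/32$. In particular, $z^*_{j+1}>|P|-1$ in type (B).

### 4.2. Values of the scenarios

Throughout this subsection, we fix a state and evaluate all terms $g_i$ at $z^*$. Since $h_i-z^*_i\le2k$, every regular scenario satisfies $|g_i|\le3kB_i$. Therefore, by (3.1),

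$$\sum_{l>i}|g_l|\le B_i/32.\tag{4.3}$$

Since $F_i(1)-a_i\le-B_i/2$, we also obtain

$$\alpha_i=1\ \text{ and }\ h_i\le z^*_i+1\quad\Longrightarrow\quad g_i+\dots+g_k\le-40k.\tag{4.4}$$

A scenario that follows $P$ has $g_1=\dots=g_j=0$. The next lemma treats the other scenarios.

**LEMMA 4.1.** *Suppose a regular scenario first departs from $P$ in block $i\le j$.*

1. *If it has an upward deviation in one of the blocks $i,\dots,j$, then $g(\eta,z^*)<0$.*
2. *Otherwise, $h_j\le|P|-1$. In this case, $g_1+\dots+g_j$ equals $i$ if $P_i=1$ and slot $i$ is unused, and equals $0$ if not.*

*Proof.* The terms before block $i$ vanish. Suppose first that $\alpha_i=1$. Either $P_i=0$, or $P_i=1$ and slot $i$ is used. In both cases $h_i\le z^*_i+1$, and (4.4) applies.

Suppose now that $\alpha_i=0$. Then $h_i\le P_1+\dots+P_i-1$. If $P_i=1$ and slot $i$ is unused, then $g_i=F_i(1/2)=i$. If not, $h_i<z^*_i$ and $g_i=0$.

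In each subsequent block $l\le j$ before the next upward deviation, we have $h_l\le z^*_l-1/2$, so $g_l=0$. If the next upward deviation lies in a block $l\le j$, then $h_l\le z^*_l+1/2$, and (4.4) gives $g\le k-40k<0$. If there is none, the second statement follows. □

We show next that $z^*$ covers the scenarios of the state, and that each of its coordinates is held up by one of them.

**LEMMA 4.2.**

1. *For every $Q\in\mathcal S$, $g(\eta(Q),z^*)\le0$.*
2. *For every $i\le k$, there is $Q\in\mathcal S$ such that $g(\eta(Q),z^*)=0$, $h_i(\eta(Q))\ge z^*_i$, and $h_l(\eta(Q))\le z^*_l$ for all $l>i$.*

*Proof.* Suppose $Q$ precedes $P$ and is not a prefix of $P$. At their first difference, $Q$ has a one and $P$ has a zero. Lemma 4.1 gives $g(\eta(Q),z^*)<0$.

Let $Q$ be a prefix of $P$ of length $i$, possibly $P$ itself. We claim that $h_l(\eta(Q))\le z^*_l$ for all $l>i$. For $Q=P$ in types (A) and (C), this holds by definition. Otherwise $Q$ is internal, so (4.1) gives $h_l(\eta(Q))\le|Q|-1$. This proves the claim for $l\le j$, by (4.2). It also proves it for $l>j$ in types (B) and (C), where $z^*_l\ge|P|-1$. For $l>j$ in type (A), the claim holds because (4.1) is nondecreasing in both the length and the number of ones of the word.

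The first $i$ terms of $g(\eta(Q),z^*)$ vanish, and by the claim so do the others. Thus $g(\eta(Q),z^*)=0$.

In type (B), the scenario $\eta(R)$ has $g_{j+1}=\Delta$. Its later heights equal the corresponding coordinates of $z^*$, so its later terms sum to $-\Delta$. This completes the proof of the first statement.

For the second statement, when $i\le j$, take the prefix of $P$ of length $i$. When $i>j$, take $P$ in types (A) and (C), and $R$ in type (B). □

It remains to find the most violated scenarios. Let $j'$ be the length of the successor $P'$. Let $\mathcal M$ be the set of regular scenarios that follow $P'$ and have no upward deviation after block $j'$. Note that $\eta(P')\in\mathcal M$.

**LEMMA 4.3.** *The function $g(\cdot,z^*)$ is constant on $\mathcal M$. Its value there is at least $1$, and exceeds its value at every other regular scenario by at least $1$. Moreover, either $\mathcal M$ is a singleton, or all its members satisfy $h_l\le z^*_l-1$ for $j'<l\le k$.*

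*Proof.* In types (A) and (B), Lemma 4.1 shows that a regular scenario that does not follow $P1$ satisfies

$$g(\eta,z^*)<0,\qquad\text{or}\qquad g_1+\dots+g_j\le k\ \text{ and }\ h_{j+1}\le|P|.\tag{4.5}$$

*Type (A).* Here $z^*_{j+1}=|P|-1$, and $z^*_l\le|P|-1$ for all $l>j$. The scenario $\eta(R)$ has $g_{j+1}=F_{j+1}(2)-a_{j+1}\ge B_{j+1}/2$. By (4.3), its value is at least $15B_{j+1}/32$. By (4.5), a scenario that does not follow $P1$ has value at most

$$k+F_{j+1}(1)+B_{j+1}/32\le B_{j+1}/16.$$

Now consider a scenario that follows $P1$ and first departs from $R$ in block $i$, where $j+2\le i\le j+q$. Put $y=h_{i-1}-z^*_i\ge1$. Its $i$-th term is at most $F_i(y)$, while that of $\eta(R)$ is

$$F_i(y+1)-a_i=F_i(y)+B_i/2-i.$$

The earlier terms agree, and the later terms differ by at most $B_i/16$ in total. Hence $\eta(R)$ is better by at least $1$.

Finally, $R$ is a leaf. Either $|R|=\Gamma$ and only $\eta(R)$ follows $R$, or $j'=k$ and all scenarios following $R$ agree in every block. In both cases, the scenarios following $R$ are exactly those of $\mathcal M$, and the remaining assertions hold.

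*Type (B).* Here $z^*_l\ge|P|+2$ for $l\ge j+2$. Every scenario of nonnegative value has $h_{j+1}\le|P|+1$, by (4.5). Its terms after block $j+1$ therefore vanish if it has no further upward deviation. Otherwise they sum to at most $-40k$, by (4.4) applied to the first such deviation.

Thus the members of $\mathcal M$ have value $\Delta\ge50k$, and the other scenarios following $P1$ have value at most $\Delta-40k$. By (4.5), all remaining scenarios have value at most $k+F_{j+1}(1)\le3k$. The members of $\mathcal M$ satisfy $h_l\le|P|+1\le z^*_l-1$ for $l>j+1$.

*Type (C).* Here $z^*_l=|P|$ for $l>j$. Since $P$ is a leaf, a scenario that follows $P$ has value $0$.

Any other scenario of nonnegative value falls under the second case of Lemma 4.1, so it has $h_j\le|P|-1$. By (4.4), it has no upward deviation after block $j$. Its value is therefore $0$, or an index $i$ with $P_i=1$. The largest value is the position of the last one in $P$, which is $j'$, and it is attained exactly on $\mathcal M$. For $l>j'$, the members of $\mathcal M$ satisfy $h_l\le|P|-1=z^*_l-1$. □

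## 5. Proof of the lower bound

The production costs make the master minimize $z_1,z_2,\dots,z_k$ almost lexicographically. The following lemma quantifies this.

**LEMMA 5.1.** *Let $\mathcal S$ be a state, and let $\Xi^0$ consist of the nominal scenario, the high scenario and the scenarios $\eta(Q)$, $Q\in\mathcal S$. Let $z$ describe any optimal solution of* (**MP**)*, and put $\Theta=\max_{\eta\in\Xi^0}v(\eta,z)$. Then*

$$\sum_{i=1}^k|z_i-z^*_i|\le4\rho^2,\qquad|z_{k+1}-2\Gamma|\le1,\qquad0\le\Theta\le4\varepsilon.$$

*Proof.* Write $d_i=z_i-z^*_i$ and $u=z_{k+1}-2\Gamma$.

Consider the plan described by $(z^*,2\Gamma)$. For this plan, the nominal and high scenarios have $v\le-\Gamma\lambda+\sum_iF_i(-z^*_i)\le0$, by (3.1). The other scenarios of $\Xi^0$ have $v\le\varepsilon$, by (3.3) and Lemma 4.2. Optimality of $z$ and Lemma 3.1 give

$$\sum_{i=1}^k\rho^id_i+2\lambda u+\Theta\le\varepsilon.\tag{5.1}$$

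We now bound the first two terms from below. By (3.3), $v\ge g$ on regular scenarios. The scenario of the root has no upward deviation, so $\Theta\ge0$.

Suppose $d_i<0$, and take the scenario given for $i$ by the second part of Lemma 4.2. When $z^*$ is replaced by $z$, its $i$-th term increases by at least $|d_i|$. Its later terms do not decrease, and each earlier term $g_l$ decreases by at most $\lambda|d_l|$. Hence $\Theta\ge|d_i|-\lambda\sum_{l<i}|d_l|$. Whatever the sign of $d_i$, we conclude that

$$|d_i|\le d_i+2\Theta+2\lambda\sum_{l<i}|d_l|.$$

Multiply by $\rho^i$ and sum over $i$. Using $\sum_{i>l}\rho^i\le2\rho^{l+1}$, $4\lambda\rho=1/2$ and $4\rho\le1/4$, we get

$$\sum_i\rho^id_i\ge\frac12\sum_i\rho^i|d_i|-\frac\Theta4.\tag{5.2}$$

The high scenario gives $\Theta\ge-3\Gamma\lambda-Su$. By the choice of $S$,

$$2\lambda u\ge-\frac\Theta4-\varepsilon.\tag{5.3}$$

Substituting (5.2) and (5.3) into (5.1) yields

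$$\frac{\rho^k}2\sum_i|d_i|+\frac\Theta2\le2\varepsilon=2\rho^{k+2}.$$

This proves the first and third bounds. Then (5.3) gives $2\lambda u\ge-2\varepsilon$, while (5.1) and (5.2) give $2\lambda u\le\varepsilon$. □

*Proof of Theorem 2.1.* A convex function with a unique maximizing vertex on a polytope has no other maximizer. It therefore suffices to identify a unique maximizing vertex in each iteration.

*First iteration.* With only the nominal scenario, the function $w(z)+v(0,z)$ has the unique minimizer $z=0$, since $0<\rho^i<2i$ and $0<2\lambda<S$. By Lemma 3.1, this is the unique optimal plan of (**MP**). At $z=0$, the sum of all terms of (3.2) but the last varies over the vertices by less than $5\Gamma\lambda<S$. The high scenario is therefore the unique worst case, and it is added.

*Second iteration.* Let $\Lambda=\sum_{j=1}^\Gamma(\lambda+\varepsilon_{k+j})<S$. Up to a constant, $w(z)+\max_{\eta\in\Xi^0}v(\eta,z)$ now equals

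$$\sum_{i=1}^k\big(\rho^iz_i+F_i(-z_i)\big)+2\lambda z_{k+1}+\max\big\{S[-z_{k+1}]^+,\ S[2\Gamma-z_{k+1}]^+-\Lambda\big\}.$$

Its unique minimizer is $z_1=\dots=z_k=0$ and $z_{k+1}=2\Gamma-\Lambda/S$. By Lemma 3.1, this is again the unique optimal plan. Both scenarios of $\Xi^0$ have $v=-\Gamma\lambda$ there.

By Lemma 3.2, we need only compare regular scenarios. The estimate (4.4) holds for any vector in $[-\Gamma,\Gamma]^k$, and in particular for $0$. Applied to the first upward deviation, it shows that a regular scenario with such a deviation has $v<0$. The other regular scenarios have $g=0$. By (3.3), the unique worst case uses the first $\Gamma$ slots. This is the scenario of the root of $\mathcal T$, and it is added.

*Later iterations.* Suppose that $\Xi^0$ is as in Lemma 5.1 for some state $\mathcal S$, as it is after the second iteration. Let $z$ describe the selected optimal plan. By Lemma 5.1, equality holds in Lemma 3.1. Thus (**AP**) maximizes $v(\cdot,z)$, and a scenario is violated exactly when its value exceeds $\Theta$. Also $z_{k+1}\ge2\Gamma-1$, so every regular scenario satisfies

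$$|v(\eta,z)-g(\eta,z^*)|\le4\lambda\rho^2+\varepsilon<\frac14.$$

By Lemma 4.3, each member of $\mathcal M$ has $v>3/4>\Theta$, and is better than every regular scenario outside $\mathcal M$. The high scenario belongs to $\Xi^0$, so it has $v\le\Theta$. By Lemma 3.2, all maximizing vertices therefore lie in $\mathcal M$.

If $\mathcal M$ is not a singleton, its members agree in the first $j'$ blocks. By the last assertion of Lemma 4.3, their terms $g_l$ with $l>j'$ still vanish at $z$. Their values thus differ only through the numbers $\varepsilon_i$ in (3.3). These are strictly decreasing, so the unique best choice uses the earliest slots after slot $j'$. This choice is $\eta(P')$.

In either case, the algorithm adds $\eta(P')$. By induction, it adds one scenario for every node of $\mathcal T$. Together with the high scenario, this makes $2\sum_{i\le\Gamma}\binom ki$ additions. □

## 6. Extension: recombining scenarios

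The scenarios generated above are numerous, but they are paths in the small state graph of the DPA. A master problem that stores arcs instead of paths avoids the lower bound. Writing a dynamic program as a linear program is classical [8], and the benefit of recombination in column generation was studied by Sadykov and Vanderbeck [10]. We apply these ideas to (**RLSP**).

Consider the graph with nodes $(t,\gamma,\phi)$, for integers $0\le t\le n$, $0\le\gamma\le\Gamma$ and $|\phi|\le\bar\phi$. For $e\in\{-1,0,1\}$, there is an arc from $(t-1,\gamma,\phi)$ to $(t,\gamma+|e|,\phi+e\widehat\xi_t)$ whenever both nodes exist. The paths from $(0,0,0)$ to layer $n$ represent the scenarios of $\Xi^\Gamma$ with $\eta\in\{-1,0,1\}^n$.

Let $A^0$ be the union of the paths generated so far. Introduce a variable $\pi_b$ for every node $b$ of $A^0$, with $\pi_{(0,0,0)}=0$. For each arc $(b,b')\in A^0$ with $b'=(t,\gamma,\phi)$, impose

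$$\pi_{b'}\ge\pi_b+s_t(\bar\xi^\Sigma_t+\phi-x^\Sigma_t),\qquad\pi_{b'}\ge\pi_b-p_t(\bar\xi^\Sigma_t+\phi-x^\Sigma_t).$$

Also impose $\theta\ge\pi_b$ for each node $b$ of $A^0$ in layer $n$. These constraints replace the scenario constraints of (**MP**).

**PROPOSITION 6.1.** *With this master problem, and with* (**AP**) *solved by the DPA, the algorithm finds an optimal plan after adding at most $3n(\Gamma+1)(2\bar\phi+1)$ paths. On the instances of Theorem 2.1, this bound is $O(n\Gamma^2)$.*

*Proof.* For given $(x,\theta)$, suitable values of $\pi$ exist exactly when every path in $A^0$ from $(0,0,0)$ to layer $n$ has inventory cost at most $\theta$. The master is therefore a relaxation of (**RLSP**), and the path of a violated scenario contains an arc outside $A^0$. The graph has at most $3n(\Gamma+1)(2\bar\phi+1)$ arcs. In our instances, $\bar\phi=2\Gamma$. □

Thus a pseudo-polynomial iteration bound is available once the master problem shares the states of the dynamic program. By Theorem 2.1, no improvement of the exact adversarial solver alone can provide one.
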